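# The Exact Price of Imperfect Features under Test-Time Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy trained by one-step imitation is deployed on states shaped by its own errors. Zhang et al. (2026) call this test-time feedback (TTF). They construct a two-dimensional system in which features with lower validation loss are worse in closed loop for every linear last layer. We replace this example with an exact law.

For every linear expert, state covariance and first layer, the worst-case rollout loss of the best head is $\max\{1,\beta\delta\}^{2T}$, up to factors polynomial in the horizon $T$. Here $\beta$ is the gain of the expert's loop, and $\delta$ is the norm of the expert on the kernel of the first layer. The head may be nonlinear, randomized and history-dependent.

We then find the smallest growth exponent that any deterministic optimizer can guarantee after $k$ steps in high dimension. It is $\log_+(\beta/\cosh k\tau)$, where $\tau$ depends only on the input condition number and the damping of the activation preconditioner. No gradient preconditioner, including Adam, Muon and Shampoo, improves it. The same exponent binds randomized optimizers, on an instance fixed before training, when the head has bounded gain.

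## 1 Introduction

Optimizers are usually ranked by validation loss. For a model that acts on its own predictions this ranking can mislead, because feedback amplifies some error directions much more than others. Zhang et al. (2026) argue that the remedy lies in the optimizer. Their *double preconditioning* (DoPr) multiplies each layer's gradient by the damped inverse covariance of its inputs, a step called activation preconditioning (AP). The result is passed to a gradient preconditioner (GP) such as Adam or Muon.

Their theory rests on two statements about linear systems. Proposition 3.2 exhibits a plant and two hand-picked feature maps. The map with lower validation loss has a larger rollout loss under every linear head, by a large but finite factor. Proposition 4.1 shows that one step of gradient descent (GD) can move the features away from the expert's, while one AP step contracts toward them. The failure of Adam and Muon is supported by experiments. This leaves a question.

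> Exactly which features are beyond repair by later layers, and which optimizers can avoid learning them?

**Contributions.** **First**, we characterize the irreparable features (Theorem 1). This strengthens Proposition 3.2 in three ways: it covers every expert and feature map, it allows all causal heads, and it replaces a finite factor with an exponential whose rate is exact.

**Second**, we determine the minimax rate over optimizers (Theorem 2). At large input condition number $\kappa$, about $\frac12\sqrt\kappa\operatorname{arccosh}\beta$ gradient steps are necessary and sufficient to keep the rollout loss bounded. AP with damping $\gamma$ replaces $\kappa$ by $(1+\gamma\kappa)/(1+\gamma)$ in the exact threshold. This extends Proposition 4.1 from one step of two algorithms to any number of steps of any GP. Theorem 3 treats random initialization and minibatches.

**Finally**, we show that undamped DoPr with the Muon or sign update passes the threshold in a number of steps independent of $\kappa$. We also show that actual iterates of GD and AP are ranked in opposite orders by validation loss and rollout loss.

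The tools are known: small gain, detectability, Chebyshev polynomials and matrix–vector lower bounds. Appendix A credits them and compares the closest results. All proofs are in Appendix B.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\dagger$ is the pseudoinverse. $P_G$ is the orthogonal projector onto the row space of $G$. We write $\log_+x=\log\max\{1,x\}$.

## 2 Learning Features under Test-Time Feedback

We use the linear model of Zhang et al. (2026). States $s_t\in\mathbb R^n$ and actions $a_t\in\mathbb R^m$ obey
$$s_1=w_0,\qquad s_{t+1}=As_t+Ba_t+w_t,\qquad w_t\sim\mathrm N(0,\Sigma_w)\ \text{i.i.d.}$$
We call $(A,B,\Sigma_w)$ the *plant*. The expert plays $a_t=K_\star s_t$. Its states have covariance $\Sigma=\frac1T\sum_{t=1}^T\mathbb E[s_ts_t^\top]$, which we assume invertible. The validation loss of a linear policy $K$ and the rollout loss of a general policy $\pi$ are
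$$\mathcal L_{\rm val}(K)=\|(K-K_\star)\Sigma^{1/2}\|_F^2,\qquad \mathcal L_{\rm ideal}(\pi)=\frac1T\sum_{t=1}^T\mathbb E^\pi\|e_t\|^2,\qquad e_t:=a_t-K_\star s_t .$$

**Plants.** Let $H$ be the $T\times T$ block matrix whose $(t,j)$ block is $(A+BK_\star)^{t-1-j}B$ for $j<t$, and zero otherwise. It maps action errors to state deviations. The *gain* of the plant is $\|H\|$, which is at most the $\mathcal H_\infty$ norm of the expert's loop.

Our lower bounds use only *deadbeat* plants, meaning $A=-BK_\star$ and $\Sigma_w=\Sigma$. For these,
$$s_{t+1}=Be_t+w_t. \tag{2.1}$$
The gain is then at most $\|B\|$, and the expert's states are i.i.d. $\mathrm N(0,\Sigma)$ whatever $B$ is.

**Heads.** Let $G\in\mathbb R^{d\times n}$ be a first layer. A *head* is any sequence of measurable maps $a_t=h_t(Gs_1,\dots,Gs_t,\zeta)$, with $\zeta$ independent of the noise. It may be designed with full knowledge of the plant and the expert. Thus heads include all later layers, even after interactive retraining. Let $\mathcal L^*_{\rm ideal}(G)$ be the infimum of $\mathcal L_{\rm ideal}$ over heads.

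**Optimizers.** Fix a damping level $\gamma\in[0,\infty]$ and set
$$\Phi=\varphi(\Sigma),\qquad \varphi(\lambda)=\frac{(1+\gamma)\lambda}{\lambda+\gamma},$$
with $\varphi(\lambda)=\lambda$ for $\gamma=\infty$. The case $\gamma=\infty$ means no AP, and $\gamma=0$ means undamped AP.

**Definition 2.1.** In round $i=1,\dots,k$, an *optimizer* picks $G_i\in\mathbb R^{d\times n}$ and receives:

- (O1) the matrices $G_i\Phi$ and $K_\star\Phi$;
- (O2) the covariance of $(G_is,K_\star s)$ for $s\sim\mathrm N(0,\Sigma)$;
- (O3) $d$ fresh independent pairs $(s,K_\star s)$ with $s\sim\mathrm N(0,\Sigma)$.

It then outputs $\widehat G\in\mathbb R^{d\times n}$. Each choice is a measurable function of earlier answers and a random seed. The optimizer is *deterministic* if it uses neither the seed nor (O3).

**Lemma 2.2.** *Let $s\sim\mathrm N(0,\Sigma)$. Consider any network $s\mapsto h(Gs)$ and any per-example loss of $(h(Gs),K_\star s)$ with integrable gradients.*

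*(a) The answers (O1) and (O2) determine the population loss, and the gradients and activation covariances of all later layers. They also determine $\nabla_G\mathcal L\cdot(\Sigma+\gamma I)^{-1}$, or $\nabla_G\mathcal L$ if $\gamma=\infty$.*

*(b) If $\gamma=\infty$, one round suffices to sample the same quantities for a fresh minibatch of any size, with the correct joint law.*

So $\gamma=\infty$ covers SGD, Adam, Muon and Shampoo, with any initialization, momentum, weight decay and schedule. Finite $\gamma$ covers full-batch DoPr with any GP.

> **Problem Statement.** How fast must $\mathcal L^*_{\rm ideal}(\widehat G)$ grow with $T$, for the best $k$-round optimizer on its worst instance?

## 3 When TTF Shift Cannot Be Repaired

Define the *defect* of a first layer by
$$\delta(G)=\|K_\star(I-P_G)\|=\min_F\|FG-K_\star\| .$$
If $G$ and $K_\star$ both have rank $d$, then $\delta(G)$ lies between $\sigma_d(K_\star)$ and $\|K_\star\|$ times the subspace distance used by Zhang et al. (2026). Define also
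$$\underline S_T(\rho)=\frac1T\sum_{t=1}^T\sum_{j=0}^{t-1}\rho^{2j},\qquad \overline S_T(\rho)=\Big(\sum_{j=0}^{T-1}\rho^j\Big)^2 .$$
Both lie between $T^{-1}\max\{1,\rho\}^{2(T-1)}$ and $T^2\max\{1,\rho\}^{2(T-1)}$. Both are bounded in $T$ exactly when $\rho<1$.

**Theorem 1 (Irreparable features).** *Fix any $K_\star$ of rank $r$, any $\Sigma\succ0$, any $G$ and any $\beta>0$. Write $\delta=\delta(G)$.*

*(a) On every plant with gain at most $\beta$ and expert covariance $\Sigma$, the linear head $F=K_\star G^\dagger$ satisfies*
$$\mathcal L_{\rm ideal}(FG)\le r\,\lambda_{\max}(\Sigma)\,\delta^2\,\overline S_T(\beta\delta).$$

*(b) There is a deadbeat plant with gain at most $\beta$ and expert covariance $\Sigma$ on which, for all $T$,*
$$\mathcal L^*_{\rm ideal}(G)\ge\lambda_{\min}(\Sigma)\,\delta^2\,\underline S_T(\beta\delta).$$

*Hence the worst case of $\mathcal L^*_{\rm ideal}(G)$ over these plants is bounded in $T$ if and only if $\beta\delta<1$. For $\delta>0$,*
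$$\lim_{T\to\infty}\frac1{2T}\log\sup_{\rm plants}\mathcal L^*_{\rm ideal}(G)=\log_+(\beta\delta).$$

Take *any* two first layers with $\delta(G_1)>\delta(G_2)$, and choose $\beta$ with $\beta\delta(G_2)<1<\beta\delta(G_1)$. Then there is a plant on which every head over $G_1$ fails exponentially, while a linear head over $G_2$ has bounded loss. The validation losses of the two layers play no role. The proof also shows that the TTF shift, measured by the Wasserstein distance between learner and expert states, grows exponentially for $G_1$.

> **Key Takeaways.**
> 1. The product $\beta\delta(G)$ decides whether features can be repaired in the worst case.
> 2. Depth, memory and knowledge of the plant do not improve the exponent of a linear head.

## 4 The Reach of Double Preconditioning

Fix $\kappa>1$ and $\beta\ge1$. Let $\mathcal C(\kappa,\beta)$ be the class of plants and experts with
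$$\|K_\star\|\le1,\qquad\operatorname{rank}K_\star\le d,\qquad\kappa^{-1}I\preceq\Sigma\preceq I,\qquad\|H\|\le\beta .$$
For $\gamma\in(0,\infty]$ and $k\ge1$, put
$$\kappa_\gamma=\frac{1+\gamma\kappa}{1+\gamma},\qquad\tau=\log\frac{\sqrt{\kappa_\gamma}+1}{\sqrt{\kappa_\gamma}-1},\qquad\delta_k=\frac1{\cosh k\tau},\qquad\rho_k=\beta\delta_k,$$
where $\kappa_\infty=\kappa$. The map $\varphi$ is an increasing bijection from $[1/\kappa,1]$ onto $[1/\kappa_\gamma,1]$.

### 4.1 The Minimax Growth Exponent

Let
$$V_k(T)=\inf_{\rm optimizers}\ \sup_{\mathcal C(\kappa,\beta)}\ \mathcal L^*_{\rm ideal}(\widehat G),$$
where the infimum is over deterministic $k$-round optimizers.

**Theorem 2 (Main result).** *Let $\gamma\in(0,\infty]$ and $n\ge(k+1)(d+1)$. For every $T$,*
$$\frac{\delta_k^2}{\kappa}\,\underline S_T(\rho_k)\ \le\ V_k(T)\ \le\ d\,\delta_k^2\,\overline S_T(\rho_k).$$
*Consequently*
$$\lim_{T\to\infty}\frac1{2T}\log V_k(T)=\log_+\frac{\beta}{\cosh k\tau},$$
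*and $V_k(T)$ is bounded in $T$ if and only if $k>\operatorname{arccosh}(\beta)/\tau$.*

*The upper bound is attained by AP steps with Chebyshev step sizes and no GP; these are plain gradient steps if $\gamma=\infty$. For $\gamma=0$ we have $V_1(T)=0$.*

For large $\kappa_\gamma$, the threshold is asymptotic to $\frac12\sqrt{\kappa_\gamma}\operatorname{arccosh}\beta$. Without AP it diverges with $\kappa$. With AP it stays bounded, since $\tau$ depends on $\kappa$ only through $\kappa_\gamma\le1+\gamma\kappa$, provided the damping is of the order of the smallest input variance. A fixed damping $\gamma\gg1/\kappa$ gains only a factor of about $\sqrt{1+1/\gamma}$.

The dimension condition is necessary in this model up to a factor of four. If $n\le kd$, the queries can list a basis of $\mathbb R^n$, which reveals $\Phi$ and hence $K_\star$.

### 4.2 Random Initialization and Minibatches

Theorem 2 applies to a randomly initialized full-batch method one seed at a time, so the hard instance may depend on the seed. We now remove that dependence and allow minibatch noise.

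Say that a head has *gain at most $L$* if
$$\|a_t\|\le L+\sum_{j\le t}c_{tj}\|P_Gs_j\|$$
for constants $c_{tj}\ge0$ with $\sum_jc_{tj}\le L$. This includes every policy $s\mapsto h(Gs)$ that is $L$-Lipschitz with $\|h(0)\|\le L$.

**Theorem 3 (Randomized optimizers).** *Let $\gamma\in(0,\infty]$, $1<\rho_0<\rho_k$, $L\ge1$ and $\nu\in(0,1)$. Put $\alpha=\min\{1,\rho_0-1,\rho_k-\rho_0\}$, and suppose*
$$n\ge\frac{1000\,\kappa\,(\beta Ldk)^2}{\nu\,\alpha^4}.$$
*For every $k$-round optimizer there is a fixed deadbeat instance in $\mathcal C(\kappa,\beta)$ with the following property. With probability at least $1-\nu$ over training, for all $t\ge1$:*

*(a) every head over $\widehat G$ of gain at most $L$ has $\ \mathbb E\|e_t\|^2\ge\rho_0^{2(t-1)}/(2\kappa\beta^2)$;*

*(b) every head over $\widehat G$ has $\ \mathbb E\|e_t\|^2\ge\min\{\rho_0^{2t}/(2\kappa\beta^2),\,L^2\}$.*

The expectations are over the rollout. Since $\rho_0$ can be taken arbitrarily close to $\rho_k$, randomization does not improve the exponent for heads of bounded gain.

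**Remark 4.1.** With the other parameters fixed, $L$ may be of order $\sqrt n$. On these plants that order is optimal in both parts. Let $m=1$ and $B=\beta v$ with $\|v\|=1$. Take a uniformly random unit feature $g$ and the head $f=K_\star v/(g^\top v)$. Then $(fg^\top-K_\star)B=0$, so (2.1) gives $\mathbb E e_t^2\le(1+|f|)^2$ for all $t$. With probability $0.9$, $|f|=O(\sqrt n)$.

### 4.3 Consequences for DoPr

The lower bounds apply to Muon and sign descent. After undamped AP, the same two updates converge at a rate free of $\kappa$. Let $\mathrm{GP}$ be either the polar factor, paired with the operator norm, or the entrywise sign, paired with the largest-entry norm. Write $\|\cdot\|_\circ$ for the paired norm.

**Proposition 4.2.** *Let $\|K_\star\|\le1$ and $1\le\operatorname{rank}K_\star\le d\le m$. Let the columns of $U_\star$ be an orthonormal basis of the range of $K_\star$. Let $F_0\in\mathbb R^{m\times d}$ have orthonormal columns, with $\sigma:=\sigma_{\min}(F_0^\top U_\star)>0$. From any $G_0$, with $R=1+\|G_0\|_\circ$, run*
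$$G_{i+1}=G_i-\tfrac R2\big(\tfrac34\big)^i\,\mathrm{GP}(M_i),\qquad M_i=\tfrac12\nabla_G\mathcal L_{\rm val}(F_iG_i)\,\Sigma^{-1}.$$
*Update the head by any rule with $\|F_{i+1}-F_i\|\le\frac{\sigma}{144\sqrt d}(\frac34)^i$. Then for every $\Sigma\succ0$, the polar update satisfies*
$$\delta(G_i)\le\frac{2R}\sigma\Big(\frac34\Big)^i .$$
*The sign update satisfies the same bound multiplied by $\sqrt{nd}$.*

The condition $\sigma>0$ holds almost surely for a uniformly random $F_0$, and $\sigma=1$ if $d=m$. Polar or sign steps on the head qualify if their learning rate is small enough and decays geometrically.

The reversal of rankings also occurs between trained models, on plants with bounded matrices.

**Corollary 4.3.** *For every $k\ge1$ there is a deadbeat instance with $m=d=1$, $n=k+1$ and $\|A\|,\|B\|\le2$ on which the following holds. Fix the head at $1$, and start from $G=0$ on the loss $\frac12\mathcal L_{\rm val}$. Let $G^{\rm GD}$ be the result of $k$ GD steps of size $1$. Let $G^{\rm AP}$ be the result of one undamped AP step of size $3/4$. Then, for every $T$,*
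$$\mathcal L_{\rm val}(G^{\rm GD})\le\frac{16}{\sqrt k}\,\mathcal L_{\rm val}(G^{\rm AP}),\qquad\mathcal L_{\rm ideal}(G^{\rm AP})\le\frac14,\qquad\mathcal L^*_{\rm ideal}(G^{\rm GD})\ge\frac{1.6^{2(T-1)}}{25k^2T}.$$

> **Key Takeaways.**
> 1. No GP has a better worst-case exponent than well-scheduled steps with no GP.
> 2. AP changes the exponent, and its whole effect is to replace $\kappa$ by $\kappa_\gamma$.
> 3. Below the threshold, validation loss can be small while every head fails.

## 5 Discussion

The results support the division of labor proposed by Zhang et al. (2026). A GP may help with stability or on typical instances, but within DoPr only the AP step moves the worst-case threshold for repairable features. They also give damping a precise cost, since it determines how much of the condition number survives.

Our bounds concern a first layer that is narrower than its input. A wide layer can keep every direction and still weight the important ones poorly, which suggests the next question.

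> Is there a comparable exact law for wide first layers followed by heads of limited norm?

## References

- Benzing (2022). Gradient descent on neurons and its link to approximate second-order optimization. ICML.
- Braverman, Hazan, Simchowitz, Woodworth (2020). The gradient complexity of linear regression. COLT.
- Chen, Epperly, Mahoney, Meyer, Urschel (2026). A new angle on matrix-vector complexity. arXiv:2611.31955.
- Chewi, de Dios Pont, Li, Lu, Narayanan (2023). Query lower bounds for log-concave sampling. arXiv:2304.02599.
- Dereziński, Epperly, Meyer (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- Du, Su (2026). The Newton–Muon optimizer. arXiv:2604.01472.
- Hautus (1969). Controllability and observability conditions of linear autonomous systems. Indag. Math.
- Lutkus, Lindemann, Tu (2026). Learning stabilizing latent feedback controllers via multi-step backward losses. arXiv:2610.40931.
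- Ma, Huang, Chi, Chen (2026). Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474.
- Martens, Grosse (2015). Optimizing neural networks with Kronecker-factored approximate curvature. ICML.
- Nemirovski (1992). Information-based complexity of linear operator equations. J. Complexity.
- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- Ross, Bagnell (2010). Efficient reductions for imitation learning. AISTATS.
- Sengupta, Wang, Brunswic (2026). Equal steps, unequal curvature: where Muon's update goes wrong. arXiv:2611.24644.
- Shamir (2026). A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
- Simchowitz (2018). On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386.
- Simchowitz, Pfrommer, Jadbabaie (2025). The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722.
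- Toso, LeCun, Anderson, Bounou (2026). Preserving unstable modes through inverse dynamics in JEPA world models. arXiv:2610.07540.
- Young (1953). On Richardson's method for solving linear systems with positive definite matrices. J. Math. and Phys.
- Zames (1966). On the input-output stability of time-varying nonlinear feedback systems, Part I. IEEE Trans. Automat. Control.
- Zhang, Toso, Anderson, Matni (2023). Sample-efficient linear representation learning from non-IID non-isotropic data. arXiv:2308.04428.
- Zhang, Moniri, Nagwekar, Rahman, Xue, Hassani, Matni (2025). On the concurrence of layer-wise preconditioning methods and provable feature learning. arXiv:2502.01763.
- Zhang, Shah, Zhang, Zhang, Matni, Simchowitz (2026). Double preconditioning (DoPr): optimization for test-time performance, not validation loss. arXiv:2606.06418.

## A Extended Related Work

**Compounding error.** The gap between one-step and rollout error was analyzed by Ross and Bagnell (2010). Simchowitz et al. (2025) prove exponential compounding in continuous control by a statistical argument with nonlinear experts. Our obstruction is the number of optimizer steps. It persists with linear experts and infinite data.

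**Encoders that hide unstable modes.** It is classical that an unobservable unstable mode rules out stabilization (Hautus, 1969). Toso et al. (2026) and Lutkus et al. (2026) show that certain world-model objectives can discard such modes. Lemma B.2 is a quantitative use of this mechanism, and Lemma B.1 is a finite-horizon small-gain argument (Zames, 1966). Theorem 1 shows that the two meet at the same threshold and exponent for every feature map. In our setting every global minimizer of the squared loss is safe, and the difficulty lies in getting close to one.

**Preconditioning and feature learning.** AP is one factor of KFAC (Martens and Grosse, 2015) and was studied on its own by Benzing (2022). Zhang et al. (2023, 2025) prove local contraction for preconditioned updates, and the latter gives a lower bound for SGD. Du and Su (2026) separate AP followed by Muon from Muon and GD in softmax regression. These lower bounds concern named algorithms and supervised error. Ours concern every GP and the rollout loss after arbitrary retraining of later layers. Proposition 4.2 is a perturbed version of the singular-value arguments for Muon in Ma et al. (2026) and Sengupta et al. (2026).

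**Matrix–vector lower bounds.** We claim no novelty for the Chebyshev rate itself. The step sizes are due to Young (1953). The resisting oracle and extremal spectrum follow Nemirovski and Yudin (1983) and Nemirovski (1992). Randomized lower bounds were developed by Simchowitz (2018), Braverman et al. (2020) and Dereziński et al. (2026); see also Chen et al. (2026). Lemma B.6 adapts the block-Krylov coupling of Chewi et al. (2023) to a randomly rotated matrix with repeated eigenvalues, a type of instance also used by Shamir (2026). A large solution error is not enough for Theorem 3. We need one direction, fixed before training, that the entire learned row space nearly misses, so we give a full proof.

## B Proofs

### B.1 Closed-Loop Theory

**Lemma B.1.** *On a plant of gain at most $\beta$, every linear policy $K$ satisfies*
$$\mathcal L_{\rm ideal}(K)\le\overline S_T(\beta\|K-K_\star\|)\,\mathcal L_{\rm val}(K).$$

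*Proof.* Run the policy and the expert on the same noise, and stack their states into $s$ and $s^\star$. Stack the policy's errors into $e$, and let $\Delta=I_T\otimes(K-K_\star)$. Then $s=s^\star+He$ and $e=\Delta s$.

The matrix $\Delta H$ is strictly block lower triangular, so $e=\sum_{j=0}^{T-1}(\Delta H)^j\Delta s^\star$. The claim follows from $\|\Delta H\|\le\beta\|K-K_\star\|$ and $\mathbb E\|\Delta s^\star\|^2=T\mathcal L_{\rm val}(K)$. ∎

For the lower bounds, let $u,v$ be unit vectors with $K_\star v=\delta u$. Take the deadbeat plant with $B=\beta vu^\top$. Put $\rho=\beta\delta$, $x_t=u^\top e_t$ and $x_0=0$. By (2.1),
$$s_t=\beta x_{t-1}v+w_{t-1},\qquad x_t=u^\top a_t-\rho x_{t-1}-u^\top K_\star w_{t-1}. \tag{B.1}$$
Write $X_t=(\mathbb Ex_t^2)^{1/2}$, so that $\mathbb E\|e_t\|^2\ge X_t^2$.

**Lemma B.2.** *If $Gv=0$, every head over $G$ satisfies $X_t^2\ge\lambda_{\min}(\Sigma)\,\delta^2\sum_{j=0}^{t-1}\rho^{2j}$.*

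*Proof.* By (B.1), $Gs_t=Gw_{t-1}$. So all actions are measurable with respect to $\mathcal G=\sigma(\zeta,Gw_0,Gw_1,\dots)$.

Given $\mathcal G$, the variables $u^\top K_\star w_j$ are independent Gaussians. Their common variance is
$$\min_f\|\Sigma^{1/2}(K_\star^\top u-G^\top f)\|^2\ge\lambda_{\min}(\Sigma)\,\delta^2,$$
because $v^\top(K_\star^\top u-G^\top f)=\delta$ for every $f$.

Unrolling (B.1), $x_t$ is a $\mathcal G$-measurable variable minus $\sum_{j=0}^{t-1}(-\rho)^ju^\top K_\star w_{t-1-j}$. Its conditional second moment is at least its conditional variance, which gives the claim. ∎

**Proof of Theorem 1.** For (a), $FG-K_\star=-K_\star(I-P_G)$ has norm $\delta$ and rank at most $r$. Hence $\mathcal L_{\rm val}(FG)\le r\lambda_{\max}(\Sigma)\delta^2$, and Lemma B.1 applies.

For (b), we may assume $\delta>0$. Let $u,v$ be top singular vectors of $K_\star(I-P_G)$. Then $Gv=0$ and $K_\star v=\delta u$. Average Lemma B.2 over $t$. The remaining claims follow from the bounds on $\underline S_T$ and $\overline S_T$ in Section 3. ∎

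On this plant $v^\top s_{t+1}=\beta x_t+v^\top w_t$, with $w_t$ independent of $x_t$. So the Wasserstein-2 distance between the law of $s_{t+1}$ and $\mathrm N(0,\Sigma)$ is at least $\beta X_t-\lambda_{\max}(\Sigma)^{1/2}$. This proves the claim about TTF shift in Section 3.

A randomized optimizer need not miss $v$ exactly, so we also need a robust version of Lemma B.2.

**Lemma B.3.** *Let $\|K_\star\|\le1$, $\kappa^{-1}I\preceq\Sigma\preceq I$, $1<\rho_0<\rho$ and $L\ge1$. Put*
$$\alpha=\min\{1,\rho_0-1,\rho-\rho_0\},\qquad\varepsilon=\frac{\alpha^2}{9\beta L\sqrt{d\kappa}},\qquad c=\frac1{\beta\sqrt{2\kappa}},\qquad\Theta=\frac{c\alpha}\varepsilon .$$
*Suppose $\|P_Gv\|\le\varepsilon$. Then every head satisfies $X_t\ge\min\{c\rho_0^t,\Theta\}$, and every head of gain at most $L$ satisfies $X_t\ge c\rho_0^{t-1}$.*

*Proof.* The definitions give $\Theta\ge6L\sqrt d/\alpha\ge c$ and $L\beta\varepsilon\le\alpha/2$.

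*Step 1: reduction to estimation.* Let $s^0$ be the zero-action trajectory, $s^0_1=w_0$ and $s^0_{j+1}=As^0_j+w_j$. The difference $s_j-s^0_j$ is a function of $a_1,\dots,a_{j-1}$. By induction, $a_1,\dots,a_t$ are measurable with respect to $\mathcal G_t=\sigma(\zeta,Gs^0_1,\dots,Gs^0_t)$.

Let $Y=u^\top K_\star s_t^0$. Then $x_t+Y$ is $\mathcal G_t$-measurable, so $X_t^2\ge\mathbb E(Y-\mathbb E[Y\mid\mathcal G_t])^2$. By Gaussianity, $\mathbb E[Y\mid\mathcal G_t]$ is linear in $Gs^0_1,\dots,Gs^0_t$. The residual is therefore a linear form $\langle\ell,w\rangle$ in $w=(w_0,\dots,w_{t-1})$, with variance at least $\|\ell\|^2/\kappa$.

If a fixed noise sequence $\bar w\ne0$ makes $Gs_1^0,\dots,Gs^0_t$ vanish, then $\langle\ell,\bar w\rangle=Y(\bar w)$. Cauchy–Schwarz gives
$$X_t^2\ge\frac{Y(\bar w)^2}{\kappa\|\bar w\|^2}. \tag{B.2}$$

*Step 2: an invisible noise sequence.* Let $v'=v-P_Gv$ and $\rho'=\beta u^\top K_\star v'$. Then $\rho'\ge\rho-\beta\varepsilon\ge\rho_0$ and $Av'=-\rho'v$. Choose
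$$\bar w_0=v',\qquad\bar w_j=-(-\rho')^jP_Gv\quad(1\le j<t).$$
By induction $s^0_j=(-\rho')^{j-1}v'$, which lies in $\ker G$. Also $|Y(\bar w)|=\rho'^{\,t}/\beta$. Since $\rho'^{\,2}-1\ge\alpha^2$,
$$\|\bar w\|^2\le1+\varepsilon^2\sum_{j=1}^{t-1}\rho'^{\,2j}\le1+\varepsilon^2\rho'^{\,2t}/\alpha^2 .$$
Now (B.2) gives $X_t^2\ge2c^2/(\rho_0^{-2t}+\varepsilon^2/\alpha^2)\ge\min\{c^2\rho_0^{2t},\Theta^2\}$.

*Step 3: heads of bounded gain.* Apply the triangle inequality in $L^2$ to (B.1), using $\mathbb E\|P_Gw_j\|^2\le d$. It shows that every $X_t$ is finite, and that
$$X_{t+1}\ge\rho X_t-L\beta\varepsilon\max_{j\le t}X_j-L(1+\sqrt d)-1\ge\rho X_t-\frac\alpha2\max_{j\le t}X_j-\frac\alpha2\Theta .$$
So if $X_t=\max_{j\le t}X_j\ge\Theta$, then $X_{t+1}\ge(\rho-\alpha)X_t\ge\rho_0X_t$, and the same condition holds at $t+1$.

Let $t_0$ be the first time with $X_{t_0}\ge\Theta$; it exists by Step 2. For $t<t_0$, Step 2 gives $\Theta>X_t\ge c\rho_0^t$. Together with $\Theta\ge c$, this yields $X_{t_0}\ge\Theta\ge c\rho_0^{t_0-1}$. From $t_0$ on, $X_t$ grows by a factor of at least $\rho_0$ per step. ∎

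### B.2 Feature Learning Theory

**Proof of Lemma 2.2.** Stack $G$ over $K_\star$ to form $C$, and let $y=Cs$. Per-example losses, later-layer gradients and later-layer activations are functions of $y$. The law of $y$ is given by (O2).

The per-example gradient in $G$ has the form $\psi(y)s^\top$ with $\psi(y)\in\mathbb R^d$. Gaussian conditioning gives
$$s=\Sigma C^\top(C\Sigma C^\top)^\dagger y+z,$$
where $z$ is a centered Gaussian vector independent of $y$. Hence
$$\nabla_G\mathcal L=\mathbb E[\psi(y)y^\top](C\Sigma C^\top)^\dagger\,C\Sigma .$$
For finite $\gamma$ we have $C\Sigma(\Sigma+\gamma I)^{-1}=C\Phi/(1+\gamma)$, and for $\gamma=\infty$ we have $C\Sigma=C\Phi$. Since (O1) gives $C\Phi$, part (a) follows.

For (b), the optimizer samples $y_1,\dots,y_b$ itself. The only missing term is $\sum_j\psi(y_j)z_j^\top$. Given the $y_j$, it has the law of $(\sum_j\psi(y_j)\psi(y_j)^\top)^{1/2}Z'$, where the $d$ rows of $Z'$ are independent copies of $z$. Such copies are computed from the pairs in (O3) by the decomposition above. ∎

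#### The extremal spectrum

Let $a=1/\kappa_\gamma$, and let $\mathsf C_k$ be the Chebyshev polynomial of degree $k$. Since $\cosh\tau=\frac{1+a}{1-a}$, the polynomial
$$p_k(\lambda)=\delta_k\,\mathsf C_k\Big(\frac{1+a-2\lambda}{1-a}\Big)$$
satisfies $p_k(0)=1$ and $|p_k|\le\delta_k$ on $[a,1]$. For $j=0,\dots,k$, let
$$\lambda_j=\frac{1+a}2-\frac{1-a}2\cos\frac{j\pi}k,\qquad\text{so that}\qquad p_k(\lambda_j)=(-1)^j\delta_k .$$
Let $\omega_0=\omega_k=\frac12$ and $\omega_j=1$ otherwise. Let $\mu_j$ be proportional to $\omega_j/\lambda_j$, with $\sum_j\mu_j=1$. Define $D=\operatorname{diag}(\lambda_j)$ and unit vectors $\theta,v\in\mathbb R^{k+1}$ by
$$\theta_j=\sqrt{\mu_j},\qquad v_j=(-1)^j\sqrt{\mu_j}.$$

**Lemma B.4.** *We have $v^\top D^i\theta=0$ for $1\le i\le k$, and $v^\top\theta=\delta_k$.*

*Proof.* For $0\le l<k$,
$$\sum_{j=0}^k\omega_j(-1)^j\cos\frac{lj\pi}k=\frac12\operatorname{Re}\sum_{j=0}^{2k-1}e^{\mathrm i\pi j(k+l)/k}=0 .$$
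So $\sum_j\omega_j(-1)^jf(\lambda_j)=0$ for every polynomial $f$ of degree less than $k$. Taking $f(\lambda)=\lambda^{i-1}$ gives the first claim. Since $p_k(0)=1$, it follows that $v^\top\theta=v^\top p_k(D)\theta=\delta_k$. ∎

#### Deterministic optimizers

Fix a unit vector $u\in\mathbb R^m$.

**Lemma B.5.** *Let $n\ge(k+1)(d+1)$. For every deterministic $k$-round optimizer, there are a covariance $\kappa^{-1}I\preceq\Sigma\preceq I$ and a rank-one $K_\star$ of norm one such that $\delta(\widehat G)\ge\delta_k$.*

*Proof.* The vectors $D\theta,\dots,D^{k+1}\theta$ are linearly independent, because the $\lambda_j$ are distinct and positive and every $\theta_j$ is nonzero. Gram–Schmidt turns them into the columns of an orthogonal matrix $O$. By Lemma B.4, its last column can be taken to be $v$.

Put $J=O^\top DO$ and $\vartheta=O^\top\theta$. Then $J$ is tridiagonal, $J\vartheta$ is $\|D\theta\|$ times the first coordinate vector, and the last entry of $\vartheta$ is $\delta_k$.

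For $Q=[q_1,\dots,q_{k+1}]\in\mathbb R^{n\times(k+1)}$ with orthonormal columns, define
$$\Phi=I+Q(J-I)Q^\top,\qquad\Sigma=I+Q(\varphi^{-1}(J)-I)Q^\top,\qquad K_\star=u\,(Q\vartheta)^\top .$$
Then $\Phi=\varphi(\Sigma)$ and $\kappa^{-1}I\preceq\Sigma\preceq I$.

We choose $Q$ during the run. Write $G_{k+1}=\widehat G$. After seeing $G_i$, pick a unit vector $q_i$ orthogonal to $q_1,\dots,q_{i-1}$ and to all rows of $G_1,\dots,G_i$. This is possible because there are at most $k+(k+1)d<n$ constraints.

Columns $i,\dots,k+1$ of $G_iQ$ then vanish, so $G_iQ$ is known in round $i$. The answers in that round do not depend on later choices:

- $G_i\Phi$ involves only $q_1,\dots,q_i$, since $J$ is tridiagonal.
- $K_\star\Phi=\|D\theta\|\,uq_1^\top$.
- The covariance in (O2) depends only on $G_i$ and $G_iQ$.

So the run agrees with the run on the final instance. There $\widehat Gq_{k+1}=0$ and $K_\star q_{k+1}=\delta_ku$, which gives $\delta(\widehat G)\ge\delta_k$. ∎

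**Proof of Theorem 2.** *Lower bound.* Take $(K_\star,\Sigma)$ from Lemma B.5, and then the plant that Theorem 1(b) assigns to $\widehat G$. The answers depend only on $(K_\star,\Sigma)$, so this choice of plant does not change $\widehat G$. The instance lies in $\mathcal C(\kappa,\beta)$, and the bound in Theorem 1(b) is increasing in $\delta$.

*Upper bound.* Use only $d'=\min\{d,m\}$ rows, and query $G_1=0$. The answer $K_\star\Phi$ reveals the range of $K_\star$. Choose $F\in\mathbb R^{m\times d'}$ with orthonormal columns whose span contains that range. Let $y_1,\dots,y_k$ be the roots of $p_k$, and iterate
$$G_{i+1}=G_i-y_i^{-1}(G_i-F^\top K_\star)\Phi .$$
Up to a positive scalar, this direction is the AP gradient of $G\mapsto\mathcal L_{\rm val}(FG)$.

The output is $\widehat G=F^\top K_\star(I-p_k(\Phi))$. Hence $F\widehat G-K_\star=-K_\star p_k(\Phi)$, and $\delta(\widehat G)\le\delta_k$. Apply Theorem 1(a).

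If $\gamma=0$ then $\Phi=I$, and one step of size one gives $F\widehat G=K_\star$. Finally, $\rho_k<1$ is equivalent to $k>\operatorname{arccosh}(\beta)/\tau$. ∎

#### Randomized optimizers

**Lemma B.6.** *Let $n\ge24dk^2$. For every $k$-round optimizer, there are a covariance $\kappa^{-1}I\preceq\Sigma\preceq I$, a rank-one $K_\star$ of norm one, and a unit vector $\tilde v$, all nonrandom, such that*
$$K_\star\tilde v=\delta_ku,\qquad\mathbb E\|P_{\widehat G}\tilde v\|^2\le\frac{12dk^2}n .$$

*Proof.* Split $\mathbb R^n$ into orthogonal subspaces $E_0,\dots,E_k$ of dimensions $n_j\ge\lfloor n/(k+1)\rfloor$. Pick unit vectors $f_j\in E_j$. Let $\Phi_0$ act as $\lambda_j$ on $E_j$, and put
$$\Sigma_0=\varphi^{-1}(\Phi_0),\qquad\bar\theta=\sum_j\theta_jf_j,\qquad\bar v=\sum_jv_jf_j,\qquad\mathcal K_i=\operatorname{span}\{\Phi_0\bar\theta,\dots,\Phi_0^i\bar\theta\},$$
with $\mathcal K_0=\{0\}$. By Lemma B.4, $\bar v\perp\mathcal K_k$ and $\bar v^\top\bar\theta=\delta_k$.

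Draw a Haar orthogonal matrix $U$ and set
$$\Sigma=U\Sigma_0U^\top,\qquad K_\star=u(U\bar\theta)^\top,\qquad\tilde v=U\bar v .$$
It suffices to prove the bound on average over $U$, since some fixed $U$ then satisfies it.

*Step 1: revealing $U$ gradually.* We maintain a $\sigma$-field $\mathcal F$ and a subspace $W$ with the following invariant. Both $W$ and $U|_W$ are $\mathcal F$-measurable, and given $\mathcal F$, the matrix $U$ is uniform among orthogonal maps with that restriction. Initially $\mathcal F$ is generated by the seed and $W=\{0\}$.

By invariance of Haar measure, three operations preserve the invariant:

- adding to $\mathcal F$ a variable independent of $(\mathcal F,U)$;
- a *forward step*, which reveals $Uy$ for an $\mathcal F$-measurable $y$ and adds $y$ to $W$;
- a *backward step*, which reveals $U^\top g$ for an $\mathcal F$-measurable $g$ and adds $U^\top g$ to $W$.

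We attach a Gaussian vector $\xi$ to each backward step. Let $g'$ be the component of $g$ orthogonal to $UW$, and draw a fresh $\xi'\sim\mathrm N(0,I_n)$. If $g'=0$, set $\xi=\xi'$. Otherwise $U^\top g'/\|g'\|$ is, given $\mathcal F$, uniform on the unit sphere of $W^\perp$, and we set
$$\xi=\Pi_W\xi'+\|\Pi_{W^\perp}\xi'\|\,\frac{U^\top g'}{\|g'\|},$$
where $\Pi$ denotes orthogonal projection.

In both cases $\xi\sim\mathrm N(0,I_n)$ given the old $\mathcal F$, and almost surely $U^\top g\in W+\operatorname{span}\{\xi\}$. We add $\xi'$ to $\mathcal F$ as well, so $\xi$ is measurable afterwards.

*Step 2: running the optimizer.* In round $i$, do the following.

1. Take a backward step on each row $g$ of $G_i$.
2. Take forward steps on each $\Phi_0U^\top g$ and on $\Phi_0\bar\theta$. This reveals (O1).
3. Draw $d$ fresh vectors $\xi\sim\mathrm N(0,I_n)$, and take forward steps on $\Sigma_0^{1/2}\xi$. The results serve as the states in (O3).

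The covariance (O2) and the labels in (O3) are functions of $G_iU$, $\Sigma_0$, $\bar\theta$ and the vectors $\xi$. So all answers, and hence the next query, are $\mathcal F$-measurable. After round $k$, take backward steps on the rows of $\widehat G$.

This produces $N=(2k+1)d$ vectors $\xi_1,\dots,\xi_N$. Each is standard Gaussian given the earlier ones, so they are independent. Let $Z_j$ be the span of their projections onto $E_j$, and let $Z=\bigoplus_jZ_j$.

The space $Z$ contains every $\xi_l$ and is invariant under $\Phi_0$ and $\Sigma_0^{1/2}$. Also $\Phi_0\mathcal K_{i-1}\subseteq\mathcal K_i$. By induction, $W\subseteq\mathcal K_i+Z$ after round $i$. In particular,
$$U^\top\operatorname{rowspace}(\widehat G)\subseteq\mathcal K_k+Z . \tag{B.3}$$

*Step 3: bounding the overlap.* Since $N\le3kd$ and $n\ge24dk^2$,
$$n_j-N-2\ge\frac n{2k}-6kd\ge\frac n{4k}.$$
Each $Z_j$ is a uniformly random $N$-dimensional subspace of $E_j$. Therefore
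$$b_j:=\frac{\|\Pi_{Z_j}f_j\|^2}{1-\|\Pi_{Z_j}f_j\|^2}$$
has the law of a ratio of independent $\chi^2_N$ and $\chi^2_{n_j-N}$ variables. Its mean is $N/(n_j-N-2)\le12dk^2/n$. Every $z_j\in Z_j$ satisfies
$$\langle f_j,z_j\rangle^2\le b_j\big(\|z_j\|^2-\langle f_j,z_j\rangle^2\big).$$

Now take $g=y+\sum_jz_j$ with $y\in\mathcal K_k$ and $z_j\in Z_j$. Since $y\in\operatorname{span}\{f_0,\dots,f_k\}$, projecting away from that span gives
$$\|g\|^2\ge\sum_j\big(\|z_j\|^2-\langle f_j,z_j\rangle^2\big).$$
Since $\bar v\perp y$, Cauchy–Schwarz yields
$$\langle\bar v,g\rangle^2=\Big(\sum_jv_j\langle f_j,z_j\rangle\Big)^2\le\Big(\sum_j\mu_jb_j\Big)\|g\|^2 .$$
By (B.3), $\|P_{\widehat G}\tilde v\|^2\le\sum_j\mu_jb_j$. Taking expectations finishes the proof. ∎

**Proof of Theorem 3.** Take $\Sigma,K_\star,\tilde v$ from Lemma B.6, and the deadbeat plant with $B=\beta\tilde vu^\top$. This instance is nonrandom, lies in $\mathcal C(\kappa,\beta)$, and has $\rho=\rho_k$. With $\varepsilon$ as in Lemma B.3, Markov's inequality gives
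$$\mathbb P\big(\|P_{\widehat G}\tilde v\|>\varepsilon\big)\le\frac{12dk^2}{n\varepsilon^2}=\frac{972\,\kappa(\beta Ldk)^2}{n\alpha^4}\le\nu .$$
On the complementary event, Lemma B.3 gives both claims, since $\Theta\ge L$. ∎

### B.3 Proofs for Section 4.3

**Proof of Proposition 4.2.** Put $c=\sigma/(144\sqrt d)$, and define
$$R_i=R\big(\tfrac34\big)^i,\qquad\Lambda_i=F_i^\top F_i,\qquad E_i=G_i-F_i^\dagger K_\star .$$
Summing the head's steps gives $\|F_i-F_0\|\le4c\le\frac1{36}$. So the singular values of $F_i$ lie in $[\frac{35}{36},\frac{37}{36}]$, and $\|\Lambda_i-I\|\le9c$. The identity
$$F_i^\dagger-F_j^\dagger=\Lambda_i^{-1}(F_i-F_j)^\top+\Lambda_i^{-1}(\Lambda_j-\Lambda_i)\Lambda_j^{-1}F_j^\top$$
then gives $\|F_i^\dagger-F_j^\dagger\|\le4\|F_i-F_j\|$.

The covariance cancels from the update, since $M_i=F_i^\top(F_iG_i-K_\star)=\Lambda_iE_i$. For either norm,
$$\|M_i-E_i\|_\circ\le\sqrt d\,\|\Lambda_i-I\|\,\|E_i\|_\circ\le\tfrac1{16}\|E_i\|_\circ .$$
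Inspecting singular values, or entries, shows that for any $M$ and $\eta>0$,
$$\|M-\eta\,\mathrm{GP}(M)\|_\circ\le\max\{\|M\|_\circ-\eta,\ \eta\}.$$

We have $\|E_0\|_\circ\le R_0$. Suppose $\|E_i\|_\circ\le R_i$, so that $\|M_i\|_\circ\le\frac{17}{16}R_i$. Then
$$\|E_{i+1}\|_\circ\le\|E_i-M_i\|_\circ+\big\|M_i-\tfrac{R_i}2\mathrm{GP}(M_i)\big\|_\circ+\|F_{i+1}^\dagger-F_i^\dagger\|\le\Big(\tfrac1{16}+\tfrac9{16}+\tfrac1{36}\Big)R_i\le R_{i+1}.$$
So $\|E_i\|_\circ\le R_i$ for all $i$.

Finally, $N_i=F_i^\dagger U_\star$ has smallest singular value at least $\sigma-16c\ge\sigma/2$. Since $K_\star=U_\star U_\star^\top K_\star$, we get $U_\star N_i^\dagger G_i-K_\star=U_\star N_i^\dagger E_i$. Hence $\delta(G_i)\le2\|E_i\|/\sigma$. For the sign update, use $\|E_i\|\le\sqrt{nd}\,\|E_i\|_\circ$. ∎

**Proof of Corollary 4.3.** Take $D,\theta,v$ from Lemma B.4 with $\gamma=\infty$ and $\kappa=16k^2$. Let $\Sigma=D$, $K_\star=\theta^\top$, $B=2v$ and $A=-BK_\star$. Here $k\tau\le2k/(4k-1)\le2/3$, so $\delta_k\ge0.8$. Put $\ell_0=\theta^\top D\theta\le1$.

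The AP step gives $G^{\rm AP}=\frac34K_\star$, whose validation loss is $\ell_0/16$. By Lemma B.1 with $\beta=2$, its rollout loss is at most $4\cdot\ell_0/16\le1/4$.

GD gives $G^{\rm GD}=\theta^\top(I-(I-D)^k)$, so $G^{\rm GD}v=0$ by Lemma B.4. Lemma B.2 at $t=T$ yields
$$\mathcal L^*_{\rm ideal}(G^{\rm GD})\ge\frac{0.64\cdot1.6^{2(T-1)}}{16k^2T}=\frac{1.6^{2(T-1)}}{25k^2T}.$$

It remains to bound its validation loss. We have $\mu_j\lambda_j=\ell_0\omega_j/k$ and $1-\lambda_j\le\cos^2(j\pi/2k)\le e^{-\pi^2j^2/(4k^2)}$. Therefore
$$\frac{\mathcal L_{\rm val}(G^{\rm GD})}{\ell_0}=\frac1k\sum_j\omega_j(1-\lambda_j)^{2k}\le\frac1k\Big(\frac12+\int_0^\infty e^{-\pi^2x^2/(2k)}\,dx\Big)=\frac1{2k}+\frac1{\sqrt{2\pi k}}\le\frac1{\sqrt k}.\qquad∎$$

### B.4 Limitations

The lower bounds are worst-case statements about linear Gaussian systems, and Theorems 2 and 3 need a first layer much narrower than its input. They do not rank optimizers on a given task. The thresholds and exponents are exact, but the prefactors match only up to factors polynomial in $\kappa$, $d$ and $T$.

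The hard plant has open-loop eigenvalue $-\rho$, so it is open-loop unstable when the loss grows exponentially. This is unavoidable, because the zero head has bounded loss whenever $A$ is stable.

The optimizer model uses a fixed absolute damping level and lets $\Sigma$ enter only through (O1)–(O3). It does not cover input whitening, reuse of a finite dataset, or damped AP with an empirical covariance. We have not optimized the dependence of $n$ on $k$, $d$ and $\kappa$ in Theorem 3. Proposition 4.2 omits momentum and requires the head to move slowly.
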